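# The Price of VC-Dimension in EDA with Convex Sublevel Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gelly, Teytaud and Gagné showed that, under a nesting hypothesis, an Estimation of Distribution Algorithm (EDA) whose models have VC-dimension $V$ halves its search domain with about $V$ fitness evaluations. We ask whether $V$ is the true price. Consider a fitness on a $d$-dimensional cube, without plateaus, whose sublevel sets are convex and belong to a known family of VC-dimension at most $V$. Let $L=\ln(1/\epsilon)$. We give a rank-based algorithm that reaches the best $\epsilon$-fraction of the cube with $L\min\{V,d,L\}$ evaluations, up to powers of $\ln L$, with no nesting hypothesis. Conversely, once $V$, $d$ and $L$ exceed an absolute constant, some such family requires that many evaluations, up to powers of $\ln L$, even from randomized algorithms that see exact values. For the family of all ellipsoids, the price of a halving is thus $\min\{d,L\}$, although the VC-dimension is quadratic in $d$. Only evaluations are counted, not computing time.**

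## I. INTRODUCTION

When each call to a fitness $f$ is expensive, one wants to know in advance what a given budget can buy. Gelly, Teytaud and Gagné [1] study this for the following EDA:

1) Inputs: a population size $p$, a selection rate, and a family $F$ of subsets of the domain $D$, of VC-dimension $V$;
2) Start from $D_0=D$;
3) At generation $n$:
   - evaluate $p$ uniform points of $D_n$;
   - choose $D_{n+1}\subset D_n$ in $F$ that separates the selected points from the others.

They assume that $F$ contains the sublevel sets of $f$ (H1), and that these are nested in a strong sense (H2). A population of order $V$, up to logarithms, then shrinks the volume by a constant factor per generation. They expect that H2 can be weakened.

This leaves three questions: i) is a price of $V$ evaluations per halving due to the problem or to the algorithm? ii) what can replace H2? iii) what can be guaranteed when the whole budget is below $V$? The last case is that of their experiments, which allow 16 or 64 evaluations in dimension 10, where ellipsoids have VC-dimension 65 [2].

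We answer these questions when the members of $F$ are convex, the domain is a cube, and $f$ has no plateau. Convexity replaces H2. To reach the best $\epsilon$-fraction of the cube, with $L=\ln(1/\epsilon)$, the price of a halving for the worst family is

$$\kappa=\min\{V,\,d,\,L\},$$

up to powers of $\ln L$. The lower bound needs $\kappa$ to exceed an absolute constant.

Later analyses of optimization by classification keep a condition besides H1: an error-target dependence in [3], a disagreement coefficient in [4]. VC-dimension is used in [5] to bound the information that a comparison-based algorithm gains per generation. That argument does not produce a price growing with $V$.

For convex functions, Protasov [6] and Lee, Sidford and Vempala [7] obtain a cutting plane from about $d$ evaluations. See [8] for smooth functions and comparisons. The term $d$ in our upper bound is an adaptation of these methods, and we claim no novelty for it. Lower bounds of order $d^2/\ln d$ for exact values of convex Lipschitz functions were recently proved in [9] and [10]. They concern another class and stop growing with the precision. Ours grows almost linearly in $L$, and holds for a family of VC-dimension $O(d)$.

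Several earlier ideas enter the proofs:

- random embeddings [11], [12], [13], whose guarantees assume a low effective dimension or deteriorate with $d$;
- recovering a structured gradient from few comparisons, as done for sparse gradients in [14];
- chains of hidden constraints [15];
- hiding values behind an increasing transformation [16].

Our framework is non-asymptotic, like that of [1]. It counts evaluations only: the algorithm computes exact centroids and searches through $F$, and its constants are large. The hard fitnesses of the lower bound are discontinuous, as H1 permits.

Section II fixes the notation, Section III states and proves the theorem, Section IV applies it to classical families, and Section V concludes.

## II. DEFINITIONS AND NOTATIONS

The domain is $D=[-1,1]^d$, with uniform probability $\mu$. The family $F\subset 2^D$ is known to the algorithm and has VC-dimension at most $V$, where $1\le V\le\infty$. We make the usual measurability assumption: the set of $n$-tuples on which $F$ realizes a given labelling is Borel. This holds for semi-algebraic families and for countable families of Borel sets.

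A Borel function $f:D\to\mathbb R$ is *admissible* for $F$ if it satisfies:

- H1, *relevance of the family*: $\{f<v\}\in F$ for every real $v$;
- HP, *no plateau*: $\mu\{f=v\}=0$ for every real $v$.

Both conditions are present in [1]. A point $x$ is *$\epsilon$-good* if $\mu\{f<f(x)\}\le\epsilon$. We put $L=\ln(1/\epsilon)$ and $\kappa=\min\{V,d,L\}$.

Algorithms are adaptive, randomized and measurable, and they see exact values. An algorithm is *rank-based* if it only compares these values. A *generation* is a batch of points chosen before any of them is evaluated. We write $T(F,\epsilon)$ for the least budget with which some algorithm returns an $\epsilon$-good point with probability at least $2/3$, for every admissible $f$.

The letters $c,C,C_0,C_1,C_2$ and the notation $O(\cdot)$ refer to absolute constants; $c$ and $C$ may change from line to line. The Euclidean norm is $|\cdot|$, and $B^m$ is the unit ball of $\mathbb R^m$.

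## III. THEORETICAL RESULTS

**Theorem:** Let $L\ge3$.

(i) Assume that every member of $F$ is convex. Then

$$T(F,\epsilon)\le C\,\kappa L\ln^4L .$$

This is achieved by a rank-based algorithm with $O(L\ln^3L)$ generations of $O(\kappa\ln L)$ points.

(ii) Assume that $\kappa$ exceeds an absolute constant. There is a family $F$ of VC-dimension at most $V$ such that

$$T(F,\epsilon)\ \ge\ c\,\frac{L}{\ln L}\,\min\Big\{V,\,d,\,\frac{L}{\ln L}\Big\}\ \ge\ c\,\frac{\kappa L}{\ln^2L}.$$

Its members are intersections of $D$ with ellipsoids whose matrix is diagonal plus rank one.

Subsection A shows that a cutting plane costs about $\min\{V,d\}$ evaluations. Subsections B and C reduce the dimension to $O(L\ln L)$. Subsection D proves (i), and Subsection E proves (ii).

### A. The cost of a cut

**Proposition 1:** Let $\Omega\subset\mathbb R^m$ be a convex body, and let $F$ be a family of convex subsets of $\Omega$ of VC-dimension at most $V$. Let $f$ be admissible for $F$, with respect to the volume of $\Omega$. For every integer $N\ge2$, a rank-based algorithm returns, with probability at least $0.99$, a point $\hat x$ such that

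$$\operatorname{vol}\{f<f(\hat x)\}\le(3/4)^N\operatorname{vol}\Omega .$$

It uses $O(N\ln(mN))$ generations of $O(\min\{V,m\}+\ln N)$ points.

**Proof:** The algorithm keeps its best point $\hat x$ and a convex body $P\subset\Omega$ containing $\{f<f(\hat x)\}$. It starts from $P=\Omega$ and makes $N$ cuts. Put $\delta=1/(300N)$. We show that one cut removes a quarter of the volume of $P$ and preserves the inclusion, except with probability $3\delta$. If a choice below is impossible, the algorithm stops.

Choose affine coordinates in which the uniform law on $P$ is centered and has identity covariance. Then $B^m\subset P\subset(m+1)B^m$ [17]. Moreover, a half-space $\{\langle\theta,x\rangle\le s\}$ with $|\theta|=1$ and $s\ge0$ contains at most a fraction $1-1/e+s$ of $P$. This follows from Grünbaum's inequality and the fact that one-dimensional marginals have density at most 1 [18]. Set

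$$r=\frac1{100},\qquad \rho=\frac r{5\sqrt m},\qquad b=\frac{\rho}{4\sqrt m},\qquad h=\frac{\delta}{10^9m^6},\qquad \eta=\frac h{40m^2}.$$

*1) A sublevel set containing a known ball.* Evaluate $\lceil4\ln(1/\delta)\rceil$ uniform points of $rB^m$. Let $y$ be the worst, and $Q=\{f<f(y)\}$. By HP, $Q$ contains at least $3/4$ of $rB^m$, except with probability $\delta$.

In that case $\rho B^m\subset Q$. Otherwise $Q$ would lie in a half-space $\{\langle\theta,x\rangle\le\rho\}$ with $|\theta|=1$, which contains at most a fraction $\frac12+\rho\sqrt m/r=0.7$ of $rB^m$.

The gauge $\varphi(x)=\inf\{s>0:x/s\in Q\}$ is therefore convex, positively homogeneous and $(1/\rho)$-Lipschitz. Since $y\notin Q$, we have $\varphi(y)\ge1$.

*2) A point where the gauge is nearly affine.* Draw $u$ uniformly in $y+[-b,b]^m$. Almost surely $g=\nabla\varphi(u)$ exists. For $w\in[-h,h]^m$ we have $|u+w-y|\le\rho/2$, so

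$$|u+w|\le1.1r,\qquad \tfrac12\le\varphi(u+w)\le6\sqrt m .$$

Homogeneity gives $\langle g,u\rangle=\varphi(u)$ and $\langle g,\cdot\rangle\le\varphi$. Hence

$$|g|\ge45,\qquad Q\subset\{\langle g,x\rangle\le1\}.\tag{1}$$

Let $R(w)=\varphi(u+w)-\varphi(u)-\langle g,w\rangle\ge0$. The average of $\varphi$ over a moving cube of side $2b$ has a $\sqrt m/(\rho b)$-Lipschitz gradient. Averaging over $u$ thus gives $\mathbb E R(w)\le10^6m^3h^2$ for each $w\in[-h,h]^m$.

By Markov's inequality, except with probability $(m+24)10^6m^3h^2/\eta\le\delta$, we have $R(w)\le\eta$:

- for $w=he_1,\dots,he_m$;
- for at least a fraction $23/24$ of the $w\in\{-h,h\}^m$.

Consider the grid of step $\eta$ in $[\frac14,7\sqrt m]$. Let $\psi(w)$ be the least grid value $s$ with $(u+w)/s\in Q$. All the points $(u+w)/s$ lie in $B^m\subset P$. Bisection finds $\psi(w)$ with $O(\ln(m/\delta))$ comparisons against $f(y)$, and

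$$R(w)\le\eta\ \Longrightarrow\ 0\le\psi(w)-\varphi(u)-\langle g,w\rangle\le2\eta .\tag{2}$$

*3) Estimating $g$.* We now find $\hat g$ with $|\hat g-g|\le1/(m+1)$.

If $m\le V$, take $\hat g_i=(\psi(he_i)-\psi(0))/h$. By (2), $|\hat g-g|\le2\eta\sqrt m/h$, which is enough.

If $V<m$, compute $\psi$ at $n=\lceil C(V+\ln(1/\delta))\rceil$ independent uniform points of $\{-h,h\}^m$. Consider the sets $A\in F$ for which, for every $w\in\{-h,h\}^m$, membership of $(u+w)/s$ in $A$ is nondecreasing along the grid. Define $\psi_A$ like $\psi$, with $A$ in place of $Q$ and the value $\infty$ if no grid value works. Choose such an $A$ with $\psi_A=\psi$ on the sample. One exists, namely $Q$.

Whether $\psi_A(w)=\psi(w)$ depends only on the labels that $A$ gives to two points,

$$(u+w)/\psi(w)\qquad\text{and}\qquad(u+w)/(\psi(w)-\eta).$$

By Sauer's lemma, the sets $\{\psi_A\ne\psi\}$ therefore have at most $(4en/V)^V$ traces on $2n$ directions. By the $\epsilon$-net bound [19], the probability that one of these sets has measure above $1/24$ and misses the sample is at most $2(4en/V)^V2^{-n/48}\le\delta$.

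Outside this event, (2) shows that the affine function $\varphi(u)+\langle g,w\rangle$ is within $2\eta$ of $\psi_A$ on at least $11/12$ of $\{-h,h\}^m$. The algorithm knows $\psi_A$. It picks any affine function with this property and calls its slope $\hat g$.

The difference $\Delta$ of the two affine functions satisfies $|\Delta|\le4\eta$ on a fraction at least $5/6$. On the other hand, $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. The Paley–Zygmund inequality then gives $|\Delta|\ge h|\hat g-g|/2$ on a fraction at least $3/16$. As $5/6+3/16>1$, we obtain $|\hat g-g|\le8\eta/h\le1/(m+1)$.

*4) The cut.* Replace $P$ by $P\cap\{\langle\hat g,x\rangle\le2\}$. By (1), this set contains $P\cap Q$. It therefore contains $\{f<f(\hat x)\}$, since now $f(\hat x)\le f(y)$. As $|\hat g|\ge44$, it keeps at most a fraction $1-1/e+1/22<3/4$ of $P$.

The bisections of one cut run in parallel, which gives the stated resources. ∎

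### B. From the cube to a product of spheres

We now look for a linear parametrization of part of $D$, with a number of parameters independent of $d$, that does not miss sets of measure $\epsilon$. We use Archimedes' observation that a coordinate of a uniform point of the sphere $S^2$ is uniform in $[-1,1]$.

Let $U=(B^3)^M$, and let $\sigma$ be the uniform law on $(S^2)^M$. For $i\le d$, draw independently $J_i$ uniform in $\{1,\dots,M\}$ and $\theta_i$ uniform in $S^2$. Define the linear map

$$X:U\to D,\qquad X(t)_i=\langle\theta_i,t_{J_i}\rangle .$$

This is the hashing embedding of [12], with signs replaced by points of $S^2$. For each fixed $t\in(S^2)^M$, the point $X(t)$ has law $\mu$.

**Lemma 2:** Let $M\ge C_1L^3$, and let $A\subset D$ be a Borel set with $\mu(A)\ge e^{-L}$. With probability at least $0.9$,

$$Z(A):=\sigma\{t:X(t)\in A\}\ge\mu(A)/2 .$$

**Proof:** Put $\beta=1/140$.

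*1) Splitting $A$.* We use the density-restoring partition of [20]. Choose a union $A'$ of cells of a regular grid with $\mu(A\triangle A')\le\beta\mu(A)$. Start with $A''=A'$, and repeat the following while $\mu(A'')\ge\beta\mu(A)$:

- choose a set $S$ of coordinates, possibly empty, and a grid cell $\omega$ of $[-1,1]^S$ that maximize $2^{-|S|}\mu(A''\mid x_S\in\omega)$;
- remove from $A''$ the piece $A''\cap\{x_S\in\omega\}$, written $\omega\times B$.

The density $\alpha$ of $B$ is at least $2^{|S|}\beta e^{-L}$. Hence $|S|$ and $\ln(1/\alpha)$ are $O(L)$. By maximality, fixing the cells of $j$ further coordinates multiplies the density of $B$ by at most $2^j$.

Let $W_j$ be the squared $L^2$ norm of the degree-$j$ part of $1_B$ in the Efron–Stein decomposition. For a subset of a finite product space with the property just stated, the level inequality of Keller, Lifshitz and Marcus [21, Theorem 1.5] gives

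$$W_j\le\alpha^2\big(C\ln(1/\alpha)/j\big)^j\qquad\text{for }1\le j\le\tfrac14\ln(1/\alpha).$$

For larger $j$ we have $W_j\le\alpha\le\alpha^2e^{4j}$. So $W_j\le\alpha^2(CL)^j$ for all $j\ge1$. We can therefore fix $\rho=c/L$ such that $\sum_{j\ge1}\rho^jW_j\le\beta^2\alpha^2$.

*2) A second moment for one piece.* The $J_i$, $i\in S$, are distinct except with probability $|S|^2/M\le\beta$. Condition on $(J_i,\theta_i)_{i\in S}$, with distinct $J_i$. Then $\sigma\{X(t)_S\in\omega\}=\mu(\omega)$.

Let $\sigma'$ be $\sigma$ conditioned on this event. Under $\sigma'$, all but $|S|$ of the blocks $t_j$ remain independent and uniform; call them *free*. We have $Z(\omega\times B)=\mu(\omega)Z'$, where

$$Z'=\sigma'\{t:X(t)_{S^c}\in B\},\qquad \mathbb EZ'=\alpha .$$

For fixed $t,t'\in(S^2)^M$, the pairs $(X(t)_i,X(t')_i)$, $i\notin S$, are independent and identically distributed. By the Funk–Hecke formula, their correlation operator is diagonal in the basis of Legendre polynomials $P_k$, with eigenvalues

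$$\lambda_k=\frac1M\sum_{j\le M}P_k(\langle t_j,t'_j\rangle).$$

Suppose that $|\lambda_k|\le\rho$ for all $k\ge1$. Expanding $1_B$ in products of Legendre polynomials gives

$$\Pr\big(X(t)_{S^c}\in B,\ X(t')_{S^c}\in B\big)\le\alpha^2+\sum_{j\ge1}\rho^jW_j\le(1+\beta^2)\alpha^2 .$$

Now draw $t,t'$ independently from $\sigma'$. Since $|P_k|\le1$, the non-free blocks contribute at most $|S|/M\le\rho/2$ to each $\lambda_k$. For the free blocks, the $\langle t_j,t_j'\rangle$ are independent and uniform in $[-1,1]$. Put $k_0=\lceil64/\rho^2\rceil$.

- For each $1\le k\le k_0$, Hoeffding's inequality bounds the free contribution by $\rho/2$, except with probability $2e^{-M\rho^2/8}$.
- For $k>k_0$, Bernstein's bound [22, Theorem 7.3.3] gives $|P_k(z)|\le\min\{1,k_0^{-1/2}(1-z^2)^{-1/4}\}$. The right side has mean at most $\rho/4$. One more application of Hoeffding's inequality covers all these $k$ at once, except with probability $e^{-M\rho^2/8}$.

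For $C_1$ large, $(2k_0+1)e^{-M\rho^2/8}\le\beta^2\alpha^2$. Thus $\operatorname{Var}Z'\le2\beta^2\alpha^2$. Removing the conditioning, we get

$$\mathbb E\big(\mu(\omega\times B)-Z(\omega\times B)\big)_+\le3\beta\,\mu(\omega\times B).$$

*3) Summation.* The pieces are disjoint, and their total measure lies between $(1-2\beta)\mu(A)$ and $(1+\beta)\mu(A)$. Also $\mathbb EZ(A'\setminus A)\le\beta\mu(A)$. Hence $\mathbb E(\mu(A)-Z(A))_+\le7\beta\mu(A)$, and Markov's inequality concludes. ∎

### C. From the product of spheres to a small section

**Lemma 3:** Put $n=3M$. Let $A\subset U$ be a convex Borel set with $\sigma(A)\ge e^{-\ell}$, where $\ell\ge1$. Let $H\subset\mathbb R^n$ be a uniform random subspace of dimension $m$, where $C_2\ell\ln n\le m<n$. With probability at least $0.99$,

$$\operatorname{vol}_m(A\cap H)\ge e^{-3\ell}(16n^{5/2})^{-m}\operatorname{vol}_m(U\cap H).$$

**Proof:**

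*1) $A$ contains an ellipsoid with few short axes.* The sum of two independent uniform points of $S^2$ has density at most $1/(8\pi|z|)$. By Newton's shell theorem, the mean of three has density at most $27/(8\pi)<2$.

Let $\bar t$ be the mean of three independent samples of $\sigma$. By convexity, $\bar t\in A$ with probability at least $e^{-3\ell}$. In particular, $A$ has nonempty interior.

John's theorem gives an ellipsoid $E$, of center $a$, with $E\subset\bar A\subset a+n(E-a)$. Let $\alpha_1\le\dots\le\alpha_n$ be its semi-axes. Then $A$ lies in $m$ orthogonal slabs of widths $2n\alpha_1,\dots,2n\alpha_m$.

By the Cauchy–Binet formula, the $m\times n$ matrix of their unit normals has a maximal minor of modulus at least $n^{-m/2}$. The $m$ coordinates of this minor belong to at most $m$ blocks. Condition on the other blocks of $\bar t$. Integrate first over these $m$ coordinates, then over the at most $2m$ remaining coordinates of their blocks. This gives

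$$e^{-3\ell}\le 2^m\cdot2^{2m}\cdot n^{m/2}\prod_{s\le m}2n\alpha_s=(16n^{3/2})^m\prod_{s\le m}\alpha_s.\tag{3}$$

*2) A Gaussian point is close to $A$.* Let $t$ have law $\sigma$. The blocks have diameter 2 and $A$ is convex, so Talagrand's convex distance inequality [23] gives $\mathbb E\exp(\operatorname{dist}(t,A)^2/16)\le e^\ell$. Hence $\mathbb E\operatorname{dist}(t,A)\le4\sqrt\ell$.

Let $\gamma$ be standard Gaussian in $\mathbb R^n$, and $\tau=1/(4\sqrt{\ln n})$. Let $\bar\gamma$ be obtained by projecting each block of $\tau\gamma$ onto $B^3$. The Gaussian tail bound gives $\mathbb E|\tau\gamma-\bar\gamma|\le1$.

Given $\gamma$, set $t_j=\pm\bar\gamma_j/|\bar\gamma_j|$ with probabilities $(1\pm|\bar\gamma_j|)/2$, independently over $j$. Then $t$ has law $\sigma$ and $\mathbb E[t\mid\gamma]=\bar\gamma$. By Jensen's inequality, $\mathbb E\operatorname{dist}(\bar\gamma,A)\le4\sqrt\ell$.

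Put $\zeta=1/(2\sqrt M)$ and $A_\zeta=(1-\zeta)\bar A+\zeta a$. Every point of $A$ is within distance 1 of $A_\zeta$. Therefore

$$\mathbb E\operatorname{dist}(\tau\gamma,A_\zeta)\le4\sqrt\ell+2 .$$

*3) $H$ meets $A_\zeta$.* Let $\Theta$ be the set of unit vectors $\theta$ with $\langle\theta,x\rangle\le0$ for all $x\in A_\zeta$. If $H$ misses $A_\zeta$, then by separation $H^\perp$ meets $\Theta$. We may thus suppose $\Theta$ nonempty.

For $\theta\in\Theta$ we have $\langle\theta,\tau\gamma\rangle\le\operatorname{dist}(\tau\gamma,A_\zeta)$. So the Gaussian width $w=\mathbb E\sup_{\theta\in\Theta}\langle\theta,\gamma\rangle$ is at most $24\sqrt{\ell\ln n}$.

Gordon's escape theorem [24] implies that, when $w<\sqrt{m/2}$, a uniform subspace of codimension $m$ meets $\Theta$ with probability at most $3.5\exp(-(\sqrt{m/2}-w)^2/18)$. This is below $0.01$ for $C_2$ large.

*4) Volume.* If $z\in H\cap A_\zeta$, then $z+\zeta(E-a)\subset\bar A$. The section of this ellipsoid by $H$ is central. By eigenvalue interlacing, its volume is at least $\zeta^m\alpha_1\cdots\alpha_m\operatorname{vol}_m(B^m)$, and its relative interior lies in $A$. Since $U\subset\sqrt M\,B^n$ and $\zeta/\sqrt M\ge1/n$, inequality (3) concludes. ∎

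### D. Proof of part (i)

If $d\le L$, apply Proposition 1 with $\Omega=D$ and $N=\lceil4L\rceil$.

Suppose $d>L$. Take $M=\lceil C_1L^3\rceil$, $\ell=L+1$ and $m=\lceil C_2\ell\ln(3M)\rceil=O(L\ln L)$. We enlarge $C_1$ if needed, so that $m<3M$. The algorithm is:

1) draw $X$ and $H$ independently;
2) run Proposition 1 on $f\circ X$ over $\Omega=U\cap H$, with $N=\lceil CL\ln^2L\rceil$;
3) return $X(\hat x)$.

The preimages under $X$ of the members of $F$ are convex. They form a family of VC-dimension at most $V$, for which $f\circ X$ satisfies H1.

We check HP. Almost surely in $H$, almost every pair $t,t'\in\Omega$ has $t_j,t'_j$ linearly independent for every $j$. For such a pair, $(X(t),X(t'))$ has a density on $D^2$, so $f(X(t))\ne f(X(t'))$ almost surely. By Fubini's theorem, $f\circ X$ almost surely has no plateau on $\Omega$.

By HP there is a $v$ with $\mu\{f<v\}=\epsilon$. Let $A=\{t\in U:f(X(t))<v\}$. By Lemmas 2 and 3, with probability at least $0.89$, the set $A\cap H$ fills a fraction $\exp(-O(L\ln^2L))$ of $\Omega$. This fraction exceeds $(3/4)^N$ when the constant in $N$ is large.

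If Proposition 1 also succeeds, then $\{f\circ X<f(X(\hat x))\}$ is too small to contain $A\cap H$. Hence $f(X(\hat x))<v$, and $X(\hat x)$ is $\epsilon$-good.

There are $O(N\ln(mN))=O(L\ln^3L)$ generations, each of $O(\min\{V,m\}+\ln N)=O(\kappa\ln L)$ points. ∎

### E. Proof of part (ii)

The hard fitness first confines the search to one very thin slab. It then asks for $K$ coordinates to be tuned, one after the other. Tuning them forces the algorithm to exhibit many independent directions inside the slab, and each direction requires about $L$ bits on its normal.

Let $K$ be even and larger than an absolute constant, with $K<d$ and $100K\ln K\le L$. Number the coordinates from $0$, and write $x'=(x_1,\dots,x_K)$. Let $F_K$ consist of the sets

$$\Big\{x\in D:\ \frac{|x|^2}{4d}+w_0(x_0-\langle g,x'\rangle)^2+\sum_{j=1}^Kw_j(x_j-b_j)^2<t\Big\},\qquad w_0,\dots,w_K\ge0 .$$

Each is defined by one polynomial inequality of degree 3 in $3K+2$ parameters. So the VC-dimension of $F_K$ is at most $C_0K$ [25].

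We show that no algorithm succeeds with $T\le KL/(60\ln L)$ queries, its output being counted as a query. Part (ii) follows by taking the largest even $K\le\min\{d-1,\,V/C_0,\,L/(100\ln L)\}$. We use a random admissible fitness, so we may fix the seed of the algorithm. Note that $T\le L^2$.

*1) The fitness.* Draw independently $g$ uniform in $[-\frac1{2K},\frac1{2K}]^K$ and $b$ uniform in $[-\frac12,\frac12]^K$. Put $\lambda_0=e^{-L/2}$, $\lambda=K^{-10}$, and

$$r_0(x)=\frac{x_0-\langle g,x'\rangle}{\lambda_0},\qquad r_j(x)=\frac{x_j-b_j}{\lambda}\quad(1\le j\le K),$$

$$q_j(x)=\frac{|x|^2}{4d}+\sum_{i<j}r_i(x)^2,\qquad E_j=\{x\in D:q_j(x)<1\}\quad(0\le j\le K+1).$$

Then $D=E_0\supset\dots\supset E_{K+1}$. A point of $E_j\setminus E_{j+1}$ is said to have *level* $j$. For such a point,

$$s_j(x):=\frac{1-q_j(x)}{r_j(x)^2}\in(0,1].$$

Let $\Gamma_0,\dots,\Gamma_K$ be the left-continuous distribution functions of independent Dirichlet processes on $[0,1]$, with Lebesgue measure as parameter [26]. They are almost surely strictly increasing, from 0 to 1.

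They also have the following Markov property. Suppose that $\Gamma_j$ is known at finitely many adaptively chosen points, including 0 and 1, and that $s$ lies between two consecutive ones $s_-<s_+$. Then the relative position of $\Gamma_j(s)$ in $[\Gamma_j(s_-),\Gamma_j(s_+)]$ has law $\mathrm{Beta}(s-s_-,\,s_+-s)$.

Define

$$f(x)=-j-\Gamma_j(s_j(x))\ \text{ at level } j,\qquad f(x)=-K-2+q_{K+1}(x)\ \text{ on }E_{K+1}.$$

Each strict sublevel set has the form $\{q_j+sr_j^2<1\}$ or $\{q_{K+1}<t\}$. Each level set lies in a quadric. So $f$ is admissible for $F_K$.

The set $E_{K+1}$ contains all $x\in D$ with $|r_0(x)|\le\frac12$ and $|r_j(x)|\le\frac1{2K}$ for $1\le j\le K$. Hence

$$\mu(E_{K+1})\ge\frac{\lambda_0}2\Big(\frac\lambda{2K}\Big)^K>\epsilon .$$

Every $\epsilon$-good point therefore lies in $E_{K+1}$.

*2) A successful run pins down $g$.* For $1\le j\le K+1$, let $y^j$ be the first query in $E_j$. For $j\le K$, the run up to and including the choice of $y^j$ does not depend on $b_j$. So, except with probability $2/K$, every $y^j$ that exists, with $j\le K$, satisfies $|y^j_j-b_j|\ge K^{-2}$.

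Suppose that this holds and that $y^{K+1}$ exists. The $K\times K$ matrix $Y_{ij}=y^j_i-y^{K+1}_i$ satisfies

$$|Y_{ij}|\le2,\qquad |Y_{jj}|\ge K^{-3},\qquad |Y_{ij}|<2\lambda\ \text{ for }i<j .$$

Setting the entries with $i<j$ to zero gives a triangular matrix of norm at most $K^2$ and of determinant at least $K^{-3K}$ in modulus. Its $(K/2)$-th largest singular value is thus at least $K^{-8}$.

Restoring these entries changes singular values by at most $2K\lambda$. So the $(K/2)$-th singular value of $Y$ is at least $K^{-9}$. The sum of the squared minors of order $K/2$ is at least the product of the $K/2$ largest squared singular values, and there are at most $4^K$ such minors. Hence

$$Y\text{ has a minor of order }K/2\text{ and of modulus at least }K^{-5K}.\tag{4}$$

Say that a list of points *pins* $g$ if it contains $y^1,\dots,y^{K+1}$ satisfying (4) and $|r_0(y^j)|<1$ for all $j$. We have shown that, except with probability $2/K$, the queries of a successful run pin $g$.

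By contrast, a *fixed* list of $T$ points rarely pins $g$. For a given tuple satisfying (4), each entry of $Y^{\top}g$ must lie in a prescribed interval of length $4\lambda_0$. Integrate over the $K/2$ coordinates of $g$ that occur in the minor, each of which has density $K$. Summing over tuples gives

$$\Pr(\text{the list pins }g)\le T^{K+1}(4K\lambda_0)^{K/2}K^{5K}\le e^{-KL/5}.\tag{5}$$

*3) Each exact value multiplies probabilities by at most $L^6$.* Fix $b$. Replace every answer in $E_{K+1}$ by a symbol $\star$, after which the algorithm continues in an arbitrary fixed way. This does not affect the points $y^j$.

The *gaps* of a list of points are the functions of $g$

$$s_j(x),\qquad 1-s_j(x),\qquad s_j(x)-s_j(\tilde x),$$

for $x,\tilde x$ in the list and $0\le j\le K$. Here $s_j$ is given by its formula. We omit a pair $(x,j)$ if $r_j(x)$ vanishes identically, since $x$ then never has level $j$.

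A gap that is not identically zero is a ratio $p_1/p_2$ of nonzero polynomials in $g$, of degree at most 4. Call $\|p_1\|_2/\|p_2\|_2$ its *scale*. Put $\nu=L^3$. Say that $g$ is *regular* for the list if the modulus of each such gap is within a factor $e^{\nu}$ of its scale.

The Carbery–Wright inequality [27] states that $\Pr(|p|\le z\|p\|_2)\le Cz^{1/4}$ for a nonzero polynomial $p$ of degree at most 4, under the uniform law on a convex body. Together with Chebyshev's inequality, it shows that for a fixed list of at most $T$ points,

$$\Pr(g\text{ is not regular})\le CL^5e^{-\nu/8}.\tag{6}$$

Condition on $g$ and on the past answers, which determine the next query. Suppose that $g$ is regular for the queries so far, including this one. We claim that the law of the next answer is bounded by a measure of mass at most $L^6$ that depends on the past answers but not on $g$.

The past answers and the integers divide $[-K-1,0]$ into at most $T+K+1$ intervals. Put a unit mass on each of their endpoints, and on $\star$.

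If the answer is none of these, it falls inside one of the intervals, at a relative position $z$ of law $\mathrm{Beta}(h,h')$. Here $h,h'\in(0,1]$ are the moduli of two gaps, and the interval and the queries determine which two.

For $z\le\frac12$, the Beta density is at most $2hz^{h-1}$, because $B(h,h')\ge1/h$. For $h\in[h_0,2h_0]$, this is at most $4h_0z^{h_0-1}$, which has integral 4 over $(0,1)$. By regularity, $h$ lies in one of at most $3\nu+1$ such ranges, determined by the scale. The case $z\ge\frac12$ is symmetric.

A mass of $8(3\nu+1)$ per interval is therefore enough. The total mass is $O(L^5)\le L^6$, which proves the claim.

Let $\mathcal A$ assign, measurably, a set of values of $g$ to each list of $t\le T$ points. The first $t$ queries are determined by the first $t-1$ answers. Apply the claim to each of these answers, then integrate over $g$. Fubini's theorem gives

$$\Pr\big(g\in\mathcal A(\text{first }t\text{ queries}),\ g\text{ regular for the first }t-1\big)\le L^{6T}\sup_{\text{fixed lists}}\Pr\big(g\in\mathcal A(\text{list})\big).\tag{7}$$

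*4) Conclusion.* Apply (7) with (6), summing over the first time at which regularity fails. Then apply (7) with (5). The probability of success is at most

$$\frac2K+T\,L^{6T}\cdot CL^5e^{-L^3/8}+L^{6T}e^{-KL/5}.$$

Since $6T\ln L\le KL/10\le L^2$, this is below $2/3$ when $K$ is large. So the algorithm fails the requirement on some admissible $f$. ∎

## IV. SOME CLASSICAL FAMILIES

In this section, "of order" means up to powers of $\ln L$, and $V$, $d$, $L$ exceed an absolute constant.

*Ellipsoids.* The intersections of $D$ with ellipsoids form the main example of [1]. This family contains every $F_K$, so $T(F,\epsilon)$ is of order $L\min\{d,L\}$. At high precision, a halving costs about the square root of the VC-dimension.

*Smaller and larger models.* Ellipsoids with a diagonal plus rank-one matrix have VC-dimension $O(d)$, while the family of all convex sets has infinite VC-dimension when $d\ge2$. Both have the same complexity as ellipsoids, of order $L\min\{d,L\}$. Thus $V$ gives the right price for the worst convex family, but does not determine the price of a given one.

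*Unions.* Convexity cannot simply be dropped. Let $f$ be the first coordinate, lowered by 3 on a hidden slab of measure $2\epsilon$ orthogonal to that axis. Its sublevel sets are unions of two parallel slabs, a family of VC-dimension 4. Every $\epsilon$-good point lies in the hidden slab, which has $\lfloor1/(2\epsilon)\rfloor$ disjoint possible positions. So $c/\epsilon$ evaluations are needed. For the multimodal models of [1], some hypothesis beyond H1 is unavoidable.

The theorem has the following consequences for parameterization, with convex families:

- With a budget of $T$ evaluations, the precision that can be guaranteed for the worst family satisfies
$$\ln(1/\epsilon)\ \approx\ \sqrt T+\frac T{\min\{V,d\}},$$
up to powers of $\ln T$. The first term applies even when $T$ is far below $V$ and $d$. Random search only gives $\ln T$.
- A population of order $\kappa$ and a number of generations of order $L$ suffice. For the worst family, that number of generations cannot be reached with a population of smaller order.
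- The confidence $2/3$ becomes $1-\delta$ by keeping the best of $O(\ln(1/\delta))$ independent runs.

## V. CONCLUSION

We determined, up to powers of $\ln L$, the worst-case cost of optimizing a fitness without plateaus on the cube, when its sublevel sets belong to a convex family of given VC-dimension. The main contributions are:

- a bound linear in $V$ that needs convexity instead of the nesting hypothesis, and is independent of the dimension;
- a lower bound, valid against exact fitness values, showing that this linear dependence is necessary until $V$ reaches $\min\{d,L\}$;
- the matching cost, of order $L^2$, when both $V$ and $d$ exceed $L$.

The upper and lower bounds differ by a factor $\ln^6L$. Proposition 1 and its bound in terms of $V$ hold on every convex body, with a factor logarithmic in the dimension, but our reduction of the dimension uses the cube. We also do not know whether an EDA that only samples uniformly from nested ellipsoids, as in [1], can reach the price $\min\{d,L\}$.
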